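# Optimal Reduction to a Known Design in Random Design Binary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a binary regression sample with an unknown design density can be converted into a sample with a known design. Let the regression function and the design density on $[0,1]^d$ have Besov smoothness $\beta$ and $\gamma$, with the density bounded above and below. Suppose that $\gamma\ge\beta$, or that the regression function is bounded away from $0$ and $1$. The least total variation error with which $n$ observations can be turned into $m\le c_0n$ observations from the uniform design has exact order $\min\{1,\sqrt m\,n^{-\max(\beta,\gamma)/d}\}$, where $c_0>0$ is a constant. So not knowing the design costs at most a constant factor in sample size, for all bounded losses at once, if and only if $\max(\beta,\gamma)>d/2$. For $\gamma>d/2$, an estimated design density can be treated as the true one after an arbitrarily small fraction of the data is discarded. For regression functions bounded away from $0$ and $1$, we also find the cost of not knowing which of the two functions is the smoother.

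---

In an observational study with a binary outcome, the analyst does not choose the covariates and seldom knows their distribution. Much of nonparametric theory is nevertheless written for a known design. Each test or confidence set must then be re-examined to see whether it survives estimation of the design. This paper determines when that work can be done once for all procedures.

We use the model of Mukherjee and Sen (2018). The data are $n$ independent copies of $(x,y)\in[0,1]^d\times\{0,1\}$, with law $P_{f,g}$ given by
$$
\mathbb P(y=1\mid x)=f(x),\qquad x\sim g .
$$
The target $f$ lies in a ball of $B^\beta_{2,\infty}$ and the nuisance $g$ in a ball of $B^\gamma_{2,\infty}$. Mukherjee and Sen obtain the known-design rates for estimation, testing and adaptive $L^2$ confidence sets under conditions of the form $\gamma>\beta$ or $\gamma>2\beta$. They are guided by the principle that ignorance of a sufficiently smooth design is harmless. They observe that asymptotic equivalence theory does not supply their results, and they ask how much design smoothness is needed. For the $L^2$ confidence sets, Aronow and Lopatto (2026a) have shown that none is. Their argument is tied to the $L^2$ loss, and it leaves open how far the principle itself extends.

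Equivalence with white noise is known for Gaussian regression with a *known* random design (Brown et al., 2002; Reiß, 2008), and for binary regression on a fixed grid (Grama and Nussbaum, 1998). Those results require $\beta>d/2$, so it is no surprise that this condition appears below. In the other direction, ignorance of the design is known to slow the estimation of particular functionals (Robins and Ritov, 1997; Robins et al., 2009), and Aronow and Lopatto (2026b) find the minimax exponent for a variance under a rough design. Thams et al. (2023) transfer tests between distributions by weighted resampling, with resamples of size $o(\sqrt n)$. To our knowledge, the deficiency of the unknown design with respect to a known one has not been determined.

Our results are as follows.

(a) We prove a lower bound on the error of every conversion to the uniform design (Theorem 1.1, part 1). The principle above fails for some loss whenever $\max(\beta,\gamma)\le d/2$, even if $\gamma>2\beta$.

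(b) We match this bound, with no logarithmic factor, when $\gamma\ge\beta$ or $f$ is bounded away from $0$ and $1$ (Theorem 1.1, part 2).

(c) For $\gamma>d/2$, we show that rejection sampling can be carried out with asymptotically the same yield as if $g$ were known (Theorem 1.2).

(d) For $f$ bounded away from $0$ and $1$, we determine the cost of not knowing which of two given smoothness indices belongs to $f$ and which to $g$ (Theorem 1.3).

The constructions rest on Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Dughmi et al. (2021) used factories in a similar spirit, to remove estimation error from a reduction in mechanism design. The lower bounds use losses built from many simultaneous guesses of signs, as in Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018).

**Notation.** We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. The positive constants $c,C$ depend only on fixed model parameters and may change between occurrences. Total variation distance, with values in $[0,1]$, is $\mathrm{TV}$. The volume of a cube $Q$ is $|Q|$. Procedures may be randomized.

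**Organization.** Section 1 states the main results. Section 2 examines the role of the binary response and of the class of losses, and Section 3 lists what remains open. The proofs are in Section 4, with three auxiliary arguments in the appendix.

## 1. Main Results

Let $\|\cdot\|_{(\beta)}$ be any of the equivalent norms of $B^\beta_{2,\infty}([0,1]^d)$. For $\beta>0$, $\gamma\ge0$ and $0\le\kappa<1/2$, put
$$
\mathcal P_\kappa(\beta,\gamma)=\Big\{(f,g):\ \|f\|_{(\beta)}\le M,\ \kappa<f<1-\kappa,\ \|g\|_{(\gamma)}\le M',\ B_L\le g\le B_U,\ \textstyle\int g=1\Big\}.
$$
For $\gamma=0$ the norm constraint on $g$ is dropped. The class of Mukherjee and Sen is the case $\kappa=0$. Throughout, $0<B_L<1<B_U<\infty$. We also assume that the constant functions $1/2$ and $1$ have norms strictly below $M$ and $M'$ respectively, for each index used.

### 1.1. Conversion to the uniform design

For a class $\mathcal P$, the deficiency in the sense of Le Cam (1964) is
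$$
\Delta_{n,m}(\mathcal P)=\inf_K\ \sup_{(f,g)\in\mathcal P}\mathrm{TV}\big(KP_{f,g}^{\,n},\,P_{f,1}^{\,m}\big),
$$
where $K$ ranges over Markov kernels.

For a loss $\ell(f,a)\in[0,1]$ on any action space, let $R_n(\ell)$ be the minimax risk over $\mathcal P$ from $n$ observations. Let $R^\circ_m(\ell)$ be the minimax risk over the same regression functions from $m$ observations with uniform design. Composing a procedure with $K$ shows that
$$
D_{n,m}(\mathcal P):=\sup_\ell\,\{R_n(\ell)-R^\circ_m(\ell)\}\le\Delta_{n,m}(\mathcal P).
$$

A *selection rule* is a kernel that returns $m$ of the $n$ observations, chosen without looking at the responses.

**Theorem 1.1.** *Let $\mathcal P=\mathcal P_\kappa(\beta,\gamma)$ and $\sigma=\max(\beta,\gamma)$. There are $c_0,c,C>0$ such that the following hold for all large $n$.*

1. *For $1\le m\le n$,*
$$\Delta_{n,m}(\mathcal P)\ge D_{n,m}(\mathcal P)\ge c\min\{1,\sqrt m\,n^{-\sigma/d}\}.$$

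2. *Suppose that $\gamma\ge\beta$ or $\kappa>0$. For $1\le m\le c_0n$,*
$$\Delta_{n,m}(\mathcal P)\le C\min\{1,\sqrt m\,n^{-\sigma/d}\}.$$
*If $\gamma\ge\beta$, a selection rule attains this bound.*

**Remark 1.** Suppose $\gamma>d/2$. Then every test or confidence set for the uniform design transfers to the unknown design, with $n$ replaced by $\lfloor c_0n\rfloor$ and all probabilities changed by $o(1)$. This includes adaptive procedures, confidence bands, and the self-similar classes that Mukherjee and Sen mention as an extension. The condition does not grow with the smoothness of $f$. For $2\beta<\gamma\le d/2$, by contrast, their smoothness conditions hold but no such general transfer exists.

**Remark 2.** The obvious conversion keeps an observation with probability proportional to $1/\hat g(x)$. Conditioning on a rate-optimal $\hat g$ gives the error bound $\sqrt m\,n^{-\gamma/(2\gamma+d)}$, which does not vanish for $m\asymp n$ at any finite $\gamma$.

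### 1.2. Treating an estimated design as the true one

If $g$ is known, rejection sampling produces $m$ observations with design $g_0$ as soon as $mg_0$ is slightly below $ng$. Above the threshold, the same yield is available without knowing $g$.

**Theorem 1.2.** *Let $\gamma>d/2$, $0<\eta<1$, and $m=m_n\le n$ with $m_n\to\infty$. There is a sequence $\delta_n\to0$ such that, for every density $g_0$ on $[0,1]^d$, some selection rule $K$ satisfies*
$$\mathrm{TV}\big(KP^{\,n}_{f,g},P^{\,m}_{f,g_0}\big)\le\delta_n$$
*for every measurable $f:[0,1]^d\to[0,1]$ and every density $g$ with*
$$\|g\|_{(\gamma)}\le M',\qquad B_L\le g\le B_U,\qquad mg_0\le(1-\eta)ng.$$

**Remark 3.** Let $\eta<1/3$, and compute a uniformly consistent histogram $\hat g$ from $\lfloor\eta n\rfloor$ observations. Apply the theorem to the other observations with $g_0=\hat g$. This selects $\lfloor(1-3\eta)n\rfloor$ observations which, given $\hat g$, are asymptotically an i.i.d. sample *whose design density is $\hat g$*.

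No such selection exists for $\gamma\le d/2$ if $\hat g$ is bounded below. A further rejection step would give a uniform sample of size proportional to $n$, contradicting Theorem 1.1 with $\beta\le d/2$.

### 1.3. Adaptation

The proof of Theorem 1.1 uses one kernel when $g$ is the smoother function and another when $f$ is. Each depends on the smoothness indices only through an upper bound. The choice between the two kernels, however, cannot always be made from the data.

**Theorem 1.3.** *Let $\kappa>0$, $0<t<s$, and $\mathcal U=\mathcal P_\kappa(s,t)\cup\mathcal P_\kappa(t,s)$. There is $c_0>0$ such that, for every sequence $1\le m_n\le c_0n$,*
$$
\Delta_{n,m_n}(\mathcal U)\to0\quad\Longleftrightarrow\quad m_n\ll\min\Big\{n^{2s/d},\ \max\big(n^{2t/d},\,n^{4t/(4t+d)}\big)\Big\}.
$$

On either class alone the condition is $m_n\ll n^{2s/d}$. Adaptation is therefore free exactly when $t>d/2$ or $s\le2td/(4t+d)$. A constant fraction of the sample size can be kept over $\mathcal U$ only if the *smaller* index exceeds $d/2$. The term $n^{4t/(4t+d)}$ is the inverse squared separation rate in the tests of Mukherjee and Sen.

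## 2. Choice of Model and Loss

A selection rule never reads a response. Theorem 1.2 and the case $\gamma\ge\beta$ of Theorem 1.1, part 2, therefore hold for responses of any type, with any conditional law. When $\beta>\gamma$ we generate new responses, and the vanishing of the Bernoulli variance at $0$ and $1$ matters. The assumption $\kappa>0$ cannot be removed in that case.

**Proposition 2.1.** *Let $\beta>\gamma$ and $1\le m_n\le n$. If $D_{n,m_n}(\mathcal P_0(\beta,\gamma))\to0$, then $m_n\ll n^{(\beta+\gamma)/d}$.*

The loss behind Theorem 1.1 is a screening problem: list cells in most of which the success probability is above its baseline. The effective sample size $n^{2\sigma/d}$ also governs a more familiar task, the estimation of the average risk in a small subgroup.

**Proposition 2.2.** *Suppose that $\gamma\ge\beta$ or $\kappa>0$, and that $\sigma=\max(\beta,\gamma)<d/2$. For $0<\alpha<1$, let $\bar f_n$ be the Lebesgue average of $f$ over $[0,n^{-\alpha/d}]^d$. An estimator of $\bar f_n$ that is uniformly consistent over $\mathcal P_\kappa(\beta,\gamma)$ exists if $\alpha<2\sigma/d$, and does not exist if $\alpha>2\sigma/d$.*

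With a known design, such an estimator exists for every $\alpha<1$.

## 3. Discussion

For the mean response under missing data, the root-$n$ threshold involves the sum of two Hölder indices (Robins et al., 2009). For all losses at once, the threshold here involves the maximum.

The lower bound has a simple explanation. Under a uniform design, a success at $x$ is evidence that failures are rarer near $x$. Under an unknown design, the two kinds of points can have unrelated intensities. The only evidence that failures are rare in a cell is then their absence, and this is weak evidence in a cell that is usually empty.

Two questions are left open. We do not know the best $c_0$ when $\beta>d/2\ge\gamma$. For $\kappa=0$ and $\beta>\gamma$, we have no upper bound matching Proposition 2.1. The constants in our kernels are large, and we make no claim about their performance at practical sample sizes.

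## 4. Technical Details

### 4.1. Besov spaces and Poisson samples

Fix an integer $S$ above all smoothness indices in use. "Polynomial" will mean a polynomial of degree less than $S$ in each coordinate. Let $\Pi_Q$ be the orthogonal projection onto polynomials in $L^2(Q)$. Let $\mathcal D_l$ be the partition into dyadic cubes of side $2^{-l}$, and let $\Pi_l$ apply $\Pi_Q$ on each $Q\in\mathcal D_l$. For $0<\beta<S$ we have the standard bound (DeVore and Popov, 1988)
$$
\|h-\Pi_lh\|_2\le C2^{-l\beta}\|h\|_{(\beta)}. \tag{1}
$$

For $\gamma>d/2$ we take continuous versions. Equivalence of norms on polynomials gives, for $Q\in\mathcal D_l$,
$$\|h-\Pi_Qh\|_{L^\infty(Q)}\le C\sum_{l'\ge l}2^{l'd/2}\|(\Pi_{l'+1}-\Pi_{l'})h\|_{L^2(Q)}.$$
By Minkowski's inequality and (1),
$$
\sum_{Q\in\mathcal D_l}\|h-\Pi_Qh\|^2_{L^\infty(Q)}\le C2^{-l(2\gamma-d)}\|h\|_{(\gamma)}^2 . \tag{2}
$$
In this range, composition with a smooth function maps bounded subsets of $B^\gamma_{2,\infty}$ to bounded subsets (Bahouri et al., 2011, Theorem 2.87). Hence $\|\log g\|_{(\gamma)}\le C$ on our class.

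For the lower bounds we divide $[0,1]^d$ into $k$ equal cubes $Q_1,\dots,Q_k$, called cells. Suppose that $h$ vanishes outside $k'$ cells. Suppose also that on each of these it is a rescaled copy of a function in $C_c^\infty((0,1)^d)$ with $C^S$ norm at most $b$. The interpolation inequality $\|h\|_{(\beta)}\le C\|h\|_2^{1-\beta/S}\|h\|_{H^S}^{\beta/S}$ gives
$$
\|h\|_{(\beta)}\le Cb\,(k'/k)^{1/2}k^{\beta/d}. \tag{3}
$$

A *Poisson sample of size $w$* is a Poisson process with mean measure $wP_{f,g}$. Except on an event of probability $e^{-cn}$, it can be extracted from $n$ observations if $w/n$ is bounded above by a constant less than $1$. Likewise, it yields $n$ i.i.d. observations if $w/n$ is bounded below by a constant greater than $1$. Independent random labels split it into independent Poisson samples whose sizes sum to $w$.

### 4.2. Proof of Theorem 1.1

#### 4.2.1. Proof of Part 1

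Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and with $\psi=1$ on a set of volume at least $1/2$. Let $\psi_j$ be its copy on $Q_j$.

Given a sample of size $m$, let $\mathcal A$ be the set of $j$ such that $Q_j$ contains exactly one covariate $x_i$, and $\psi_j(x_i)=1$. For such $j$ put $z_j=2y_i-1$, and let $\mathcal A_+=\{j\in\mathcal A:z_j=1\}$. Under the uniform design with $k\ge4m$,
$$
\mathbb E|\mathcal A|\ge\tfrac m2(1-1/k)^{m-1}\ge m/4. \tag{4}
$$

For a finite family of signs, let $\operatorname{maj}$ equal $1$, $1/2$ or $0$ according as their sum is positive, zero or negative. For independent signs, its expectation is nondecreasing in each of their means. Write $H_r(b)$ for this expectation when there are $r$ signs, each of mean $b$.

Part 1 is the case $\tau=1/2$ of the next lemma, whose exponential term is negligible for large $n$.

**Lemma 4.1.** *Let $1\le m\le n$. Suppose that $\tau=1/2$, or that $\kappa=0$ and $1/(2m)\le\tau\le1/2$. Then*
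$$
D_{n,m}(\mathcal P_\kappa(\beta,\gamma))\ge c\min\big\{1,\ \sqrt{m\tau}\,n^{-\gamma/d},\ \sqrt{m/\tau}\,n^{-\beta/d}\big\}-e^{-cn}.
$$

*Proof.* Take $4n\le k\le Cn$ and
$$\epsilon=c'\min\{(m\tau)^{-1/2},\ n^{-\gamma/d},\ n^{-\beta/d}/\tau\},$$
where $c'\le1/4$ is a small constant. For $\theta\in\{-1,1\}^k$ define
$$
G_\theta=1-\epsilon\sum_j\theta_j\psi_j,\qquad f_\theta=\tau/G_\theta,\qquad g_\theta=G_\theta\Big/\!\int G_\theta .
$$
By (3), $\|f_\theta-\tau\|_{(\beta)}\le C\tau\epsilon k^{\beta/d}$. If $\gamma>0$, then also $\|G_\theta-1\|_{(\gamma)}\le C\epsilon k^{\gamma/d}$. So all these pairs belong to the class when $c'$ is small.

Give $\theta$ the uniform prior. An action is a set $A\subset\{1,\dots,k\}$, and its gain is
$$
W(\theta,A)=\operatorname{maj}(\theta_j:j\in A)-H_{|A|}(\epsilon/2)\in[-1,1].
$$

*Uniform design.* The likelihood factors over the cells, so the $\theta_j$ are independent given the sample. For $j\in\mathcal A_+$, the posterior odds of $\theta_j=1$ are $(1+\epsilon)/(1-\epsilon)$, so the posterior mean is $\epsilon$.

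Put $\mu=m\tau\ge1/2$, and note that $\tau/2\le f_\theta\le2\tau$. By (4), $\mathbb E|\mathcal A_+|\ge\mu/8$. Since $|\mathcal A_+|$ is at most the number of successes, $\mathbb E|\mathcal A_+|^2\le2\mu+4\mu^2\le8\mu^2$. Lemma A.2 gives
$$
\mathbb E\,W(\theta,\mathcal A_+)=\mathbb E\big[H_{|\mathcal A_+|}(\epsilon)-H_{|\mathcal A_+|}(\epsilon/2)\big]\ge c_1\epsilon\sqrt{m\tau}. \tag{5}
$$

*Unknown design.* Give the statistician a Poisson sample of size $2n\int G_\theta\ge3n/2$. The successes have intensity $2n\tau$, which is free of $\theta$. The failures have intensity $2n(G_\theta-\tau)$. The $\theta_j$ are again independent given the data, with posterior odds
$$
\exp\Big(4n\epsilon\int\psi_j\Big)\prod_{i:\,x_i\in Q_j,\ y_i=0}\frac{1-\tau-\epsilon\psi_j(x_i)}{1-\tau+\epsilon\psi_j(x_i)}\ \le\ e^{4n\epsilon/k}\le e^{\epsilon}.
$$
Whatever the data, each posterior mean is therefore at most $\tanh(\epsilon/2)\le\epsilon/2$. By monotonicity, every action has posterior expected gain at most $0$.

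*The loss.* Let $w(\theta)$ be the expectation of $W(\theta,\mathcal A_+)$ under $P^m_{f_\theta,1}$. Since $f_\theta$ determines $\theta$, we may define
$$\ell(f_\theta,A)=\tfrac12+\tfrac14\{w(\theta)-W(\theta,A)\}\in[0,1],$$
with $\ell=1/2$ at all other $f$. Under the uniform design, the rule $\mathcal A_+$ has constant risk $1/2$. By (5), every rule based on the Poisson sample has average risk at least $1/2+c_1\epsilon\sqrt{m\tau}/4$. Passing to $n$ observations costs at most $e^{-cn}$. ∎

#### 4.2.2. Proof of Part 2

We produce a coin whose bias is a function of $g(x)$ or $f(x)$ from a few observations near $x$. Its error comes only from local polynomial approximation.

A *packet* for a cube $Q$ is the restriction to $Q$ of a Poisson sample of size $1/|Q|$. An *attempt* at $x\in Q$ uses up one packet, and either fails or returns a bit. Let $\pi_Q(x)$ be the probability that it returns a bit, and let $q_Q(x)$ be the conditional mean of that bit. The following lemma is proved in Appendix B.

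**Lemma 4.2.** *There are constants $C_0\ge1$ and $\pi_0>0$, and two types of attempt not depending on $(f,g)$, such that $\pi_Q(x)\ge\pi_0$ and $\pi_0\le q_Q(x)\le1-\pi_0$ whenever $B_L\le g\le B_U$. They have the following properties.*

- *Type I uses only covariates. With $q(x)=(1+e^{g(x)/C_0})^{-1}$, it satisfies $|q_Q(x)-q(x)|\le|\Pi_Qg(x)-g(x)|$.*
- *With $q(x)=\frac12+f(x)/(4C_0)$, Type II satisfies $\|q_Q-q\|_{L^2(Q)}\le C\|f-\Pi_Qf\|_{L^2(Q)}$.*

The target $q(x)$ does not depend on $Q$. This will allow us to combine bits from cubes of different sizes.

**Factories.** For Type I, both $B_L/(2g(x))$ and $g(x)/(2B_U)$ are analytic functions of $q(x)$ on a known closed subinterval of $(0,1)$, with values in $(0,1)$. For Type II the same is true of $f(x)$, provided $\kappa>0$. By Lemma A.1, each of these three probabilities has a *factory*. This is an algorithm that reads Bernoulli$(q(x))$ bits and returns a coin with exactly that probability of heads.

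**Ideal runs.** Consider a procedure that makes a bounded number of attempts, each with an unused packet, at pairs $(x,Q)$ determined by the past. Its *ideal version* replaces $q_Q(x)$ by $q(x)$ and leaves $\pi_Q(x)$ unchanged.

The Kullback–Leibler divergence between Bernoulli laws with means $q$ and $q'$ is at most $(q-q')^2/\{q'(1-q')\}$. By the chain rule and Pinsker's inequality,
$$
\mathrm{TV}(\text{ideal},\text{actual})^2\le C\,\mathbb E_{\rm ideal}\sum_{\text{attempts}}\{q_Q(x)-q(x)\}^2 . \tag{6}
$$

We realize the ideal version as follows. Give each run of a factory at $x$ its own i.i.d. Bernoulli$(q(x))$ sequence and its own independent uniform variables $U_1,U_2,\dots$. The $r$th attempt reveals the next bit if $U_r\le\pi_Q(x)$, and fails otherwise. The resulting coin depends only on the Bernoulli sequence.

If the factory needs $\nu$ bits, the number of attempts is at most the index $T$ of the $\nu$th occurrence of $U_r\le\pi_0$. This $T$ does not depend on which cubes are used. It is a sum of $\nu$ independent geometric variables, so Lemma A.1 provides $a>0$ such that, uniformly,
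$$
\mathbb E e^{2aT}\le2 . \tag{7}
$$

**Lemma 4.3.** *There are $c_0>0$ and $J=J_n$ with $2^{Jd}\asymp n$ for which the following holds. Put*
$$
\mathcal E(h)^2=\sum_{j=0}^Je^{-j^2}\|h-\Pi_{J-j}h\|_2^2 .
$$
*For large $n$ and $1\le m\le c_0n$, there is a selection rule $K^{\rm I}$ such that, for all $f$ and all $B_L\le g\le B_U$,*
$$
\mathrm{TV}(K^{\rm I}P^n_{f,g},P^m_{f,1})\le C\sqrt m\,\mathcal E(g)+Ce^{-J^2}.
$$
*If $\kappa>0$, there is a kernel $K^{\rm II}$ satisfying the same bound with $\mathcal E(f)$ in place of $\mathcal E(g)$, whenever also $\kappa<f<1-\kappa$.*

By (1), $\mathcal E(f)\le Cn^{-\beta/d}$, and $\mathcal E(g)\le Cn^{-\gamma/d}$ for $\gamma>0$. The term $e^{-J^2}$ decays faster than any power of $n$. So the lemma implies Part 2.

*Proof of Lemma 4.3.*

*Step 1: the kernels.* Let $C_1=\max(e^{B_U},2^{2^d})$, and fix an integer $L$ with $aL\ge\max(2,\log C_1)$. Let $k=2^{Jd}$, where $J$ is the largest integer with $(1+12L)k\le n/2$.

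Say that the cubes of $\mathcal D_{J-j}$ have *height* $j$, for $0\le j\le J$. Supply each cube of height $j$ with $N_j=L(j+1)^2$ independent packets. This takes Poisson samples of total size $k\sum_jN_j2^{-jd}\le12Lk$.

For $K^{\rm I}$, a further Poisson sample of size $k$ provides the *candidates*. For $K^{\rm II}$, the candidates are a simulated Poisson process of constant intensity $k$ on $[0,1]^d$. Give the candidates independent uniform times in $[0,k]$, and process them in time order:

- $K^{\rm I}$ keeps the candidate $(x,y)$ if the factory for $B_L/(2g(x))$ returns heads.
- $K^{\rm II}$ keeps every candidate $x$, and gives it a response from the factory for $f(x)$.

Each attempt at $x$ uses the smallest cube containing $x$ that still has a packet. Stop when $m$ candidates have been kept. If an attempt finds no packet, or the candidates run out, abort and return the first $m$ observations.

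In the ideal version, imagine that the candidates continue for all time and that each receives its coin. The kept candidates then form a Poisson process with mean measure $b\,du\otimes P_{f,1}$, where $u$ is time. Here $b=B_L/2$ for $K^{\rm I}$ and $b=1$ for $K^{\rm II}$. The first $m$ of them have law exactly $P^m_{f,1}$, and they are the output unless there is an abort. A Chernoff bound gives
$$
\mathbb P(\text{fewer than } m \text{ are kept before time } u)\le\min\{1,e^{m-bu/2}\}. \tag{8}
$$
Choose $c_0$ so that $m\le bk/4$. The candidates then run out with probability at most $e^{-cn}$.

*Step 2: large cubes are rarely needed.* We remain in the ideal version. For $Q$ of height $0$, let $I(Q)$ be the sum of the variables $T$ over all candidates in $Q$ with time at most $k$. For $Q$ of height $j\ge1$, put
$$
I(Q)=\sum_{Q'\text{ child of }Q}\big(I(Q')-N_{j-1}\big)_+ .
$$
By induction on the height, $I(Q)$ bounds the number of attempts that ask $Q$ for a packet. The variables attached to disjoint cubes are independent.

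We claim that
$$
\mathbb Ee^{aI(Q)}\le C_1\quad\text{for every } Q. \tag{9}
$$
At height $0$ the number of candidates is Poisson with mean at most $B_U$, so (7) gives the bound $e^{B_U}$. If (9) holds for a child $Q'$, then
$$\mathbb E\exp\{a(I(Q')-N_{j-1})_+\}\le1+C_1e^{-aL}\le2.$$
Multiplying over the $2^d$ children proves (9). In particular, the probability that some attempt finds no packet is at most $C_1e^{-aN_J}\le C_1e^{-J^2}$.

*Step 3: the error of the bits.* Let $Q^j(x)$ be the cube of height $j$ containing $x$, and put $e_j(x)=q_{Q^j(x)}(x)-q(x)$. Write $h=g$ for Type I and $h=f$ for Type II. By Lemma 4.2,
$$\|e_j\|_2\le C\|h-\Pi_{J-j}h\|_2.$$

A candidate at $(u,x)$ makes at most $T$ attempts. It is processed only on the event in (8). It reaches height $j\ge1$ only if $I(Q^{j-1}(x))>Lj^2$.

We apply the Mecke formula (Last and Penrose, 2017, Theorem 4.1). It expresses the expected sum over the candidates as an integral in which one independent candidate is added to the process. The added candidate raises each $I(Q)$ by at most its own $T$. By (7) and (9),
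$$
\mathbb E\big[T^2\,\mathbf 1\{I(Q^{j-1}(x))+T>Lj^2\}\big]\le C_1e^{-aLj^2}\,\mathbb E[T^2e^{aT}]\le Ce^{-2j^2}.
$$
For $j=0$ we simply use $\mathbb ET^2\le C$.

The candidates have intensity at most $B_U$ in $(u,x)$. By Cauchy–Schwarz and (8), the expectation in (6) is at most
$$
C\sum_{j=0}^Je^{-j^2}\|e_j\|_2^2\int_0^\infty\min\{1,e^{m-bu/2}\}^{1/2}\,du\le Cm\,\mathcal E(h)^2 .
$$
Adding the abort probabilities and the cost of forming the Poisson samples completes the proof. ∎

### 4.3. Proof of Theorem 1.2

The kernel $K^{\rm I}$ spends several packets on each candidate. We now use factories only at a sparse set of nodes, to construct an estimate of $g$ whose relative error has a known law. Responses are never read, so it suffices to obtain the correct law for the selected covariates. All bounds below are uniform in $g$ and $g_0$.

Define $\xi>0$ by $e^{-5\xi}=1-\eta$. Take a dyadic partition with $|Q|\asymp(\log n)^4/n$, and supply each cube with $\lceil(\log n)^3\rceil$ packets. This uses a Poisson sample of size $o(n)$. We can therefore also form an independent *main sample* of size $e^{-\xi}n$.

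In each cube, place a rescaled copy of a fixed interior tensor grid of $S^d$ nodes. Let $\mathcal I$ denote piecewise polynomial interpolation at these nodes. On each cube, $\mathcal I$ is bounded in the supremum norm by a constant.

*Step 1: a pivotal estimate.* Put $r=\lceil(\log n)^2\rceil$. At each node $x$, run the factory for $g(x)/(2B_U)$ until it has returned $r$ heads, using the packets of the cube that contains $x$. Abort if these run out. Let $Z$ be a sum of independent standard exponential variables, one for each coin produced, and set
$$\tilde g(x)=2B_Ur/Z.$$

In the ideal version with unlimited packets, $Z$ is the $r$th arrival time of a Poisson process with rate $g(x)/(2B_U)$. The ratios $g(x)/\tilde g(x)$ at the nodes are then i.i.d. with the law of $\Gamma_r/r$, where $\Gamma_r$ is Gamma$(r,1)$.

At a given node, $Cr$ coins suffice except with probability $e^{-cr}$. By (7), these coins need more than $S^{-d}(\log n)^3$ attempts with probability at most $2^{Cr}\exp\{-aS^{-d}(\log n)^3\}$. There are $O(n)$ nodes, so the ideal abort probability tends to $0$.

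By Lemma 4.2 and (2), the right side of (6) is at most $C(\log n)^3|Q|^{2\gamma/d-1}$, which also tends to $0$. At a cost of $o(1)$ in total variation, we may thus assume that the ratios have exactly the Gamma law above.

*Step 2: thinning to a known mixture.* Extend $\log\tilde g$ from the nodes by $\mathcal I$. Then
$$
g/\tilde g=\Xi\,e^{\zeta},\qquad \zeta=\log g-\mathcal I\log g,
$$
where $\log\Xi$ interpolates i.i.d. copies of $\log(\Gamma_r/r)$. The law of the random function $\Xi$ is known.

Applying (2) to $\log g$ gives
$$\|\zeta\|_\infty\to0,\qquad n\|\zeta\|_2^2\le Cn|Q|^{2\gamma/d}\to0.$$
The event $\Omega=\{\|\log\Xi\|_\infty\le\xi\}$ has probability at least $1-Cne^{-cr}$, which tends to $1$.

Keep each point of the main sample with probability $\min\{1,e^{3\xi}mg_0(x)/(n\tilde g(x))\}$. On $\Omega$, once $\|\zeta\|_\infty\le\xi$, the truncation is inactive because $mg_0\le e^{-5\xi}ng$. Given $\Xi$, the kept covariates are then Poisson with intensity $e^{2\xi}mg_0\Xi e^\zeta$.

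Poisson processes with intensities $\Lambda$ and $\Lambda'$ are within $\|\sqrt\Lambda-\sqrt{\Lambda'}\|_2$ in total variation. Since $mg_0\le nB_U$, deleting the factor $e^\zeta$ costs at most $C\sqrt n\|\zeta\|_2\to0$.

Let $\Xi^*$ have the law of $\Xi$ given $\Omega$. The kept covariates are thus within $o(1)$ of a process $\mathcal N$ which, given $\Xi^*$, is Poisson with intensity $e^{2\xi}mg_0\Xi^*$.

*Step 3: removing the mixture.* The function $\Xi^*$ is not observed, but the joint law of $(\mathcal N,\Xi^*)$ is known. Draw $\Xi'$ from the conditional law of $\Xi^*$ given $\mathcal N$. Then $(\mathcal N,\Xi')$ has the same joint law. So, given $\Xi'$, the process $\mathcal N$ is Poisson with intensity $e^{2\xi}mg_0\Xi'$.

Keep each of its points with probability $e^{-\xi}/\Xi'(x)\le1$. The result is a Poisson process with intensity $e^\xi mg_0$. With probability tending to $1$ it has at least $m$ points. Return $m$ of them, chosen and ordered at random. ∎

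### 4.4. Proof of Theorem 1.3

#### 4.4.1. Sufficiency

On all of $\mathcal U$ we have $\|g\|_{(t)}\le C$. If $t\ge d/4$, the condition reads $m\ll n^{2t/d}$, and $K^{\rm I}$ suffices.

Let $t<d/4$, and put $\rho_n^2=n^{-4t/(4t+d)}$. By hypothesis we can choose $w_n$ with
$$n^{-2s/d}+\rho_n^2\ll w_n\ll1/m.$$
Reserve half of the sample for Lemma 4.3, and let $J$ be the corresponding index. Take $J'\ge J$ with $2^{J'}\asymp n^{2/(4t+d)}$, and set
$$
\mathsf A=\sum_{j=0}^Je^{-j^2}(\Pi_{J'}-\Pi_{J-j}),\qquad\Theta=\langle g,\mathsf Ag\rangle .
$$
Then $0\le\mathsf A\le2\Pi_{J'}$ as operators. By (1), $\Theta\le\mathcal E(g)^2\le\Theta+C\rho_n^2$.

On the other half of the sample, form the second order U-statistic $\hat\Theta$ whose kernel is the integral kernel of $\mathsf A$. It is unbiased for $\Theta$. Hoeffding's decomposition gives
$$
\operatorname{Var}\hat\Theta\le C\big(\|\mathsf Ag\|_2^2/n+\operatorname{tr}(\mathsf A^2)/n^2\big)\le C(\Theta/n+\rho_n^4).
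$$
Use $K^{\rm I}$ if $\hat\Theta\le w_n$, and use $K^{\rm II}$ otherwise. Note that $nw_n\to\infty$.

On $\mathcal P_\kappa(t,s)$ we have $\mathcal E(g)^2\le Cn^{-2s/d}\ll w_n$. By Chebyshev's inequality, $K^{\rm I}$ is chosen with probability tending to $1$, and its error tends to $0$.

On $\mathcal P_\kappa(s,t)$ the error of $K^{\rm II}$ tends to $0$. So does the error of $K^{\rm I}$ when $\Theta\le2w_n$. When $\Theta>2w_n$, the rule $K^{\rm I}$ is chosen with probability at most $C\{(nw_n)^{-1}+\rho_n^4/w_n^2\}\to0$. All these bounds are uniform over $\mathcal U$.

#### 4.4.2. Necessity

Theorem 1.1 shows that $m\ll n^{2s/d}$ is necessary. For the other condition, let $c_1$ be the constant in Lemma A.2, and choose the number of cells so that
$$k\ge\max(4,2/c_1)\,n,\qquad k\asymp\max(n,n^{2d/(4t+d)}).$$
Suppose that $m\ge c_2k^{2t/d}$ along a subsequence, for some $c_2>0$. We show that the deficiency stays away from zero along it.

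Put $\epsilon=\eta/\sqrt m$, with $\eta$ a small constant, and let $v_\theta=\epsilon\sum_j\theta_j\psi_j$ with independent uniform signs $\theta_j$. Consider the two priors
$$
\text{(F)}\quad f=(1+v_\theta)/2,\ \ g=1;\qquad\qquad\text{(G)}\quad f=1/2,\ \ g\propto1+v_\theta .
$$
By (3), for small $\eta$ they are supported on $\mathcal P_\kappa(t,s)$ and $\mathcal P_\kappa(s,t)$ respectively.

We give the statistician Poisson data. The intensity at $(x,y)$ is $n\{1+(2y-1)v_\theta(x)\}$ under (F), and $n\{1+v_\theta(x)\}$ under (G). Relative to the constant intensity $n$, each mixture satisfies
$$
1+\chi^2=\mathbb E_{\theta,\theta'}\exp\big(2n\langle v_\theta,v_{\theta'}\rangle\big)\le\cosh^k(2n\epsilon^2/k)\le\exp(2n^2\epsilon^4/k)\le\exp(C\eta^4).
$$
The two marginal laws of the data are therefore within $C\eta^2$ in total variation.

Compute $\mathcal A$ and $(z_j)$ from a sample of size $m$ as in Section 4.2.1, and define
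$$
V=\mathbb E_{\rm F}\operatorname{maj}(z_j\theta_j:j\in\mathcal A)-\mathbb E_{\rm G}\operatorname{maj}(\theta_j:j\in\mathcal A).
$$

Suppose first that the sample has law $P^m_{f,1}$. The first term is then $\mathbb EH_{|\mathcal A|}(\epsilon)$, and the second is $1/2$. By (4) and Lemma A.2, $V\ge c_1\eta$. If the sample is instead the output of a kernel with error at most $\delta$ on $\mathcal U$, it follows that
$$
V\ge c_1\eta-2\delta-o(1). \tag{10}
$$

We now bound $V$ from above for an arbitrary kernel. From its input, compute
$$L_j=\sum_{x_i\in Q_j}\operatorname{artanh}(\epsilon\psi_j(x_i)),$$
and put $\lambda=2n\int\psi_j\le c_1$. Given the input and the output, the signs $\theta_j$ are independent under either prior. Under (F) their means have absolute value at most $\tanh L_j$. Under (G) their means equal $\tanh(L_j-\lambda\epsilon)$.

Signs with means $\tanh u$ and $\tanh u'$ have Kullback–Leibler divergence at most $(u-u')^2/2$. By monotonicity and Pinsker's inequality, for every input and output,
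$$
\mathbb E_{\rm F}[\operatorname{maj}(z_j\theta_j:j\in\mathcal A)\mid\cdot\,]\le\mathbb E_{\rm G}[\operatorname{maj}(\theta_j:j\in\mathcal A)\mid\cdot\,]+\tfrac12\lambda\epsilon\sqrt m .
$$
The joint laws of the input and output under (F) and (G) are within $C\eta^2$. Hence $V\le c_1\eta/2+C\eta^2$.

Together with (10), this gives $2\delta\ge c_1\eta/2-C\eta^2-o(1)$. For small fixed $\eta$, the right side is bounded away from zero. ∎

### 4.5. Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* Suppose that $m\ge c_2n^{(\beta+\gamma)/d}$ along a subsequence. Take
$$\tau=\tfrac12\max\{n^{-(\beta-\gamma)/d},1/m\}\asymp n^{-(\beta-\gamma)/d}.$$
All three terms of the minimum in Lemma 4.1 are then bounded away from zero. ∎

*Proof of Proposition 2.2.* If $\alpha<2\sigma/d$, apply Theorem 1.1 with $n^\alpha\ll m\ll n^{2\sigma/d}$. Then average the output responses whose covariates lie in the subgroup.

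For $\alpha>2\sigma/d$ we match moments, following Lepski, Nemirovski and Spokoiny (1999). Define $\omega>0$ by $\alpha=(1+\omega)2\sigma/d$, and take $k\asymp n^{1+\omega}$. Fix a nonzero $\varphi\in C^\infty_c((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1$. Let $\varphi_j$ be its copy on $Q_j$, and put
$$
g_\theta=1-\epsilon\sum_j\theta_j\varphi_j,\qquad f_\theta=1/(2g_\theta),\qquad\theta_j\in[-1,1].
$$
The sum runs over the cells contained in the subgroup. Since $n^{-\alpha/2}k^{\sigma/d}\asymp1$, (3) shows that these pairs belong to the class for a small constant $\epsilon$.

Let $F(u)=\frac12\int(1-\epsilon u\varphi)^{-1}$. All its even Taylor coefficients are positive, so it lies outside the span of $1,u,\dots,u^r$ on $[-1,1]$ for every $r$. Fix an integer $r>1/\omega$. By the Hahn–Banach theorem and the Jordan decomposition, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with the same first $r$ moments and with $\int F\,d\mu_0\ne\int F\,d\mu_1$.

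Draw the $\theta_j$ independently from $\mu_i$. The number of cells in the subgroup tends to infinity, and they fill a fraction $1-o(1)$ of it. Hence $\bar f_n\to\int F\,d\mu_i$ in probability.

The likelihood has degree in $\theta_j$ at most the number of observations in $Q_j$. So the two mixtures agree on the event that no cell contains more than $r$ observations. Every cell has design probability $1/k$, so the complement of this event has probability at most $k(n/k)^{r+1}\asymp n^{1-r\omega}\to0$. No estimator can be consistent under both priors. ∎

## Appendix A. Technical Lemmas

**Lemma A.1** (Nacu and Peres, 2005). *Let $\phi$ be real analytic on a closed interval $I\subset(0,1)$, with values in $(0,1)$. There is an algorithm that reads i.i.d. Bernoulli$(q)$ bits and returns a Bernoulli$(\phi(q))$ bit, for every $q\in I$. The number $\nu$ of bits read satisfies $\mathbb P_q(\nu>r)\le Ce^{-cr}$ for all $r$ and all $q\in I$.*

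Uniformity in $q$ follows from exponential tails at each $q$. Indeed, the event $\{\nu>r\}$ depends only on the first $r$ bits, so
$$\mathbb P_{q'}(\nu>r)\le\max\Big\{\frac{q'}q,\frac{1-q'}{1-q}\Big\}^r\,\mathbb P_q(\nu>r),$$
and $I$ is compact.

**Lemma A.2.** *There is an absolute constant $c_1>0$ with the following property. Let $\mu>0$, and let $R$ be a nonnegative integer random variable with $\mathbb ER\ge\mu/8$ and $\mathbb ER^2\le8\mu^2$. If $0<\epsilon\le\min(1/2,\mu^{-1/2})$, then*
$$\mathbb E[H_R(\epsilon)-H_R(\epsilon/2)]\ge c_1\epsilon\sqrt\mu.$$

*Proof.* We have $H_0=1/2$, $H_{2l+2}=H_{2l+1}$, and
$$H'_{2l+1}(b)=(l+\tfrac12)\binom{2l}{l}4^{-l}(1-b^2)^l.$$
Hence $H_r'(b)\ge c\sqrt r\,e^{-rb^2}$ for $0\le b\le1/2$.

The Paley–Zygmund inequality gives $\mathbb P(R\ge\mu/16)\ge2^{-11}$, and Markov's inequality gives $\mathbb P(R>256\mu)\le2^{-13}$. So $R\in[\mu/16,256\mu]$ with probability at least $2^{-12}$. On that event, $H'_R\ge c\sqrt\mu$ throughout $[0,\epsilon]$. Off that event the difference is nonnegative. ∎

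## Appendix B. Proof of Lemma 4.2

*Type I.* We combine the Poisson coin of Beskos et al. (2006) with the two-coin comparison of Gonçalves et al. (2017). Write
$$\Pi_Qg(x)=|Q|^{-1}\int_Q\mathsf K_Q(x,u)g(u)\,du.$$
By scaling, $|\mathsf K_Q|\le C_0$ for a constant $C_0\ge1$. Let $\mathsf K_Q^+$ and $\mathsf K_Q^-$ be the positive and negative parts of this kernel.

Choose a sign $\pm$ with equal probabilities. Mark each covariate $u$ of the packet independently with probability $\mathsf K_Q^\pm(x,u)/C_0$. If some point is marked, the attempt fails. Otherwise it returns $1$ for the sign $+$ and $0$ for the sign $-$.

Given the sign, the probability that no point is marked is
$$
p_\pm=\exp\Big\{-\frac1{C_0|Q|}\int_Q\mathsf K_Q^\pm(x,u)g(u)\,du\Big\}\in[e^{-B_U},1].
$$
Thus $\pi_Q(x)\ge e^{-B_U}$, and
$$
q_Q(x)=\frac{p_+}{p_++p_-}=\frac1{1+e^{\Pi_Qg(x)/C_0}}.
$$
This is bounded away from $0$ and $1$. The error bound follows because the logistic function is $1$-Lipschitz.

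*Type II.* We interpolate at random nodes confined to small boxes, a device also used by Aronow and Lopatto (2026b). Take $S^d$ disjoint boxes around the nodes of an interior tensor grid in the unit cube. If the boxes are small enough, every choice of one point from each box determines Lagrange polynomials $\mathsf l_i$ with $\sum_i|\mathsf l_i|\le C_0$ on the cube. We take $C_0$ large enough for both types, and rescale the boxes to $Q$.

The attempt fails unless each box contains exactly one point $(u_i,y_i)$ of the packet. The box counts are independent Poisson variables whose means are bounded above and below, so $\pi_Q(x)\ge c$. If the attempt does not fail, it returns a bit with mean
$$
\frac12+\frac1{4C_0}\sum_i\mathsf l_i(x)y_i\in[1/4,3/4].
$$

Given that it does not fail, each $u_i$ has density at most $C/|Q|$. Interpolation reproduces $\Pi_Qf$, so with $h=f-\Pi_Qf$,
$$
4C_0|q_Q(x)-q(x)|=\Big|\mathbb E\sum_i\mathsf l_i(x)h(u_i)-h(x)\Big|\le\frac C{|Q|}\int_Q|h|+|h(x)| .
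$$
Squaring, integrating over $Q$, and applying Cauchy–Schwarz gives the claim. ∎
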